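# How much memory does it take to be prepared?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players who best reply to recent play, and who break ties in favor of their own recent choices, end up in a minimal prep set if their memory is long enough (Kets and Voorneveld, 2005). This paper determines how long it must be, in the worst case over finite games of a given size. The known bound is lowered for every size, except for three or more players with two actions each, where it is shown to be optimal. The new bound is optimal up to a constant factor for all numbers of players and actions, and it stays bounded when only one player's action set grows. For $n$ players with $m$ actions each, the required memory is asymptotic to $n(m-1)$ as $nm\to\infty$. It is within one period of $(n-2)(m-1)+2$ if $n\ge 32(m-1)^2$.

*JEL classification:* C72, D83

*Keywords:* adjustment, learning, minimal prep sets, recency bias, bounded memory.

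## 1. Introduction

People who face several equally good options tend to pick one they have used lately. Kets and Voorneveld (2005) build this tendency into a model of adaptive play. In each period, every player forms a belief supported by the last $T$ periods and chooses the best reply that he has played most recently. Suppose there are $n\ge2$ players with $m_1\ge\dots\ge m_n\ge2$ actions, and write
$$D=\sum_{i=1}^n(m_i-1),\qquad Q=\sum_{i=2}^n m_i^2 .$$
Their Theorem 4.1 states that play settles down in a minimal prep set whenever
$$T\ge\max\{D+1,\,2m_1\}.\tag{1}$$

The aim of this paper is to find out how much of this memory is needed. Let $T^*$ be the shortest memory length from which onward convergence holds in all games of a given size. We show that
$$\tfrac1{25}\min\{D,Q\}\le T^*\le\min\{D+1,\,3Q\}.$$
Since $Q$ does not involve $m_1$, the gain over (1) can be arbitrarily large. In a $1000\times3$ game, 27 periods suffice, whereas (1) asks for 2000. Further refinements of the upper bound show that (1) is optimal only for three or more players with two actions each. If all players have $m$ actions, we find $T^*$ asymptotically, and to within one period when $n\ge32(m-1)^2$.

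Minimal prep sets are due to Voorneveld (2004). A prep set offers each player *some* best reply to every belief concentrated on the set. The curb sets of Basu and Weibull (1991) must instead contain *all* such best replies. Hurkens (1995) proves convergence to minimal curb sets for players with a long enough memory and no recency bias.

The closest work is Kets and Voorneveld (2005), whose model is used here without change. Kets and Voorneveld (2007) show that two periods suffice in the minority game; we know of no earlier improvement of (1) for general games. Three ideas are borrowed from the proof of (1): enlarging the set of recently played actions, the persistence of blocked actions, and the exchange of neighbors in a player's memory. We also use the familiar fact that best replies to generic beliefs are payoff equivalent (cf. Kalai and Samet, 1984; Balkenborg et al., 2013). One of our counterexamples generalizes the twisted ring counter of digital circuits. Related cycles in the hypercube were used to obstruct convergence by Jaggard et al. (2009).

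Section 2 fixes notation and Section 3 describes the process. Section 4 states the convergence theorem and outlines its proof. Section 5 gives lower bounds on memory, and Section 6 concludes. The proofs of the two theorems are in the appendices.

## 2. Preliminaries

A ***game*** has players $1,\dots,n$, finite action sets $A_i$, and payoff functions $u_i$ on $A=\times_iA_i$. Its ***size*** is $(m_1,\dots,m_n)$, where $m_i=|A_i|$. We assume $n\ge2$ and $m_1\ge\dots\ge m_n\ge2$. Put $d_i=m_i-1$, let $D$ and $Q$ be as above, and write $x^+=\max\{x,0\}$.

Action sets are taken to be disjoint, and an action is said to lie in a product set $X=\times_iX_i$ if it lies in one of its components. Let $\|X\|=\sum_i(|X_i|-1)$, so that $\|A\|=D$.

A ***belief on*** $X$ of player $i$ is an element $\alpha$ of $\times_{j\ne i}\Delta(X_j)$, and $BR_i(\alpha)\subseteq A_i$ is his set of pure best replies to it. A nonempty product set $X$ is a ***prep set*** if $BR_i(\alpha)\cap X_i\neq\emptyset$ for every $i$ and every belief $\alpha$ on $X$. It is ***minimal*** if it contains no other prep set. The singleton prep sets are the pure Nash equilibria.

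## 3. Adaptive play

### 3.1. State space

Fix a memory length $T\in\mathbb N$. Play starts from an arbitrary history of at least $T$ action profiles in which every action occurs. Let $R[t,t']$ be the product set of the actions played in periods $t,\dots,t'$. The ***window*** after period $t$ is $W_t=R[t-T+1,t]$, written $W$ if the date is clear.

A player's ***ranking*** lists his actions from the most to the least recently played. Each component of $R[t',t]$ is an initial segment of its owner's ranking after period $t$. A ***state*** consists of the last $T$ profiles and the rankings. There are finitely many states.

### 3.2. Transition probabilities

To ***reply*** to a belief is to play the most recent best reply to it. An action is ***available*** if it is its owner's reply to some belief on $W$. In particular, a player can always reply to the last profile, that is, to the belief that the others repeat their last actions.

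In each period the players draw beliefs on $W$, from distributions that depend only on the last $T$ profiles, and reply to them. As in Kets and Voorneveld (2005), $\mathscr P$ is the class of such processes in which a profile has positive probability if and only if all its actions are available. Each process in $\mathscr P$ is a finite Markov chain.

## 4. Convergence and steps towards the proof

Play ***settles down in a minimal prep set*** if, with probability one, it reaches a state from which all possible future play lies in a single minimal prep set.

**Theorem 4.1** *Consider a game and a process in $\mathscr P$. Suppose that one of the following holds:*

*(a) $T\ge D+1-r$ for an integer $r\ge0$ with $\sum_{i\ge2}(d_i-r)^+\ge r(r+2)$;*

*(b) $T\ge D$, with $n\ge3$ and $m_1\ge3$;*

*(c) $T\ge(n-2)(m-1)+3$, where all players have $m$ actions and $n\ge32(m-1)^2$;*

*(d) $T\ge3Q$.*

*Then, from every initial state, play settles down in a minimal prep set. Almost surely, every action of that set is played infinitely often.*

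Part (a) always applies with $r=0$, which removes the term $2m_1$ from (1). For two players this is already a strict improvement, as $D+1<2m_1$. Together with (b), it improves (1) for all sizes except $2\times\dots\times2$ with $n\ge3$. If all players have $m$ actions, (a) applies with
$$r=\Big\lfloor\min\Big\{\tfrac12(m-1),\sqrt{\tfrac16(n-1)(m-1)}\Big\}\Big\rfloor .$$

It suffices to show that the actions played in a recurrent class form a minimal prep set. Call their product set $Y$. The proof has four steps.

**Step 1:** In every state of the class, each action of $Y$ is the reply to some belief on $Y$. Moreover, $Y$ lies inside any prep set whose components head the players' rankings.

**Step 2:** If $T>m_1$ and the window is a prep set in some state of the class, then $Y$ is a minimal prep set.

One spare period lets each player sort his ranking without dropping an action from the window.

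**Step 3:** Under (a), (b) or (c), the window is a prep set in some state of the class.

If it never is, someone can always play an action from outside the window. The window can then be kept nearly full, so the best-reply sets that lie outside it are small. Many such sets are needed to cover the actions. But if several players have many disjoint best-reply sets, they can play from them simultaneously and fill the window completely, a contradiction. Parts (b) and (c) add a count of how long actions must stay out of play.

**Step 4:** Under (d), $Y$ is a minimal prep set.

Here $Y_1$ may be far too large to fit in the window. However, at most $Q$ actions of player 1 are needed to keep all the other players' actions available. Player 1 alternates between refreshing these and sorting his ranking.

## 5. Discussion of assumptions

### 5.1. The assumption on memory length

For a given size, let $T^*$ be the least $T_0\in\mathbb N$ with the following property: for all $T\ge T_0$, all games of that size, all processes in $\mathscr P$ and all initial states, play settles down in a minimal prep set.

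**Theorem 5.1**

*(a) If $D\ge6d_1$, then $T^*\ge D-2d_1+1$. If $n\ge3$, then $T^*\ge n+1$.*

*(b) For every size, $T^*\ge\min\{D,Q\}/25$.*

*(c) If all players have $m\ge11^3$ actions, then $T^*\ge n(m^{1/3}-8)^3$.*

Combining the two theorems gives the following.

**Corollary 5.2** *For every size, $\frac1{25}\min\{D,Q\}\le T^*\le\min\{D+1,3Q\}$. If all players have $m$ actions, then:*

*(i) $T^*/(n(m-1))\to1$ as $nm\to\infty$;*

*(ii) $(n-2)(m-1)+1\le T^*\le(n-2)(m-1)+3$ if $n\ge32(m-1)^2$;*

*(iii) $T^*=n+1$ if $m=2$ and $n\ge3$.*

For (i), note that $T^*/D$ is at most $1+1/D$. It is at least $1-2/n$ if $n\ge6$, and at least $(1-8m^{-1/3})^3$ if $m\ge11^3$.

### 5.2. Other behavioral biases

Kets and Voorneveld (2005, Section 5.2) also consider a wider class of processes. Their choice probabilities depend only on the state, and they allow at least the transitions of $\mathscr P$. They never leave a minimal prep set once it equals the product set of the last $k\ge T$ periods.

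These processes also settle down under any of the conditions of Theorem 4.1. Indeed, from each state there is a path of $\mathscr P$ that enters a recurrent class, stays there for at least $T$ periods, and plays all of its actions. As there are finitely many states, these paths can be chosen with bounded length and with probability bounded away from zero.

## 6. Concluding remarks

The memory needed to learn a minimal prep set is of order $\min\{D,Q\}$ in the worst case. The exact value of $T^*$ remains open for most sizes. In particular, for a fixed number of players with $m$ actions each, the results only place $D-T^*$ between the orders $m^{1/2}$ and $m^{2/3}$ as $m\to\infty$.

## Appendix A. Proof of Theorem 4.1

Fix a recurrent class $\mathcal C$, let $Y_i$ be the set of actions that $i$ plays in it, and put $Y=\times_iY_i$. A finite chain almost surely enters a recurrent class and then makes each of its transitions infinitely often. So it suffices to prove that $Y$ is a minimal prep set.

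All states and paths in this appendix lie in $\mathcal C$. In particular, the window and all available actions lie in $Y$.

### A.1 Cells and the proof of Step 1

Two actions of player $i$ are ***equivalent on*** $X$ if they give him the same payoff against every profile in $X_{-i}$. An ***$X$-cell*** of $i$ is an equivalence class that equals $BR_i(\alpha)$ for some belief $\alpha$ on $X$. His $X$-cells depend only on $X_{-i}$. If $X_{-i}\subseteq W_{-i}$, the most recent action of each of them is available.

**Lemma A.1**

*(a) Distinct $X$-cells are disjoint. For each belief $\alpha$ on $X$, the set $BR_i(\alpha)$ contains an $X$-cell.*

*(b) Let $X\subseteq X'$. Each $X$-cell contains an $X'$-cell. Each $X'$-cell is contained in, or disjoint from, any given $X$-cell.*

*(c) If $X$ is a minimal prep set, each of its actions lies in an $X$-cell that contains no other action of $X$.*

**Proof.** (a): Cells are equivalence classes, hence disjoint. The payoff difference of two inequivalent actions is a polynomial that does not vanish identically on the beliefs on $X$. Its zero set is therefore closed and nowhere dense. Take a belief $\alpha'$ outside all these zero sets and so close to $\alpha$ that $BR_i(\alpha')\subseteq BR_i(\alpha)$. Then $BR_i(\alpha')$ is a cell.

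(b): The first claim follows from (a), applied to $X'$. The second holds because equivalence on $X'$ implies equivalence on $X$.

(c): Select one action of $X$ from each $X$-cell. By (a), the selected actions form a prep set, which must equal $X$. □

Call a product set $X$ ***closed*** in a state if it contains the last profile and every player's reply to every belief on $X$. A closed set is a prep set. Conversely, a prep set whose components are initial segments of the rankings is closed.

**Lemma A.2** *In every state of $\mathcal C$:*

*(a) each action of $Y$ is its owner's reply to some belief on $Y$;*

*(b) every closed set contains $Y$.*

**Proof.** (a): Follow a path until the action $a$ is first played, say in reply to $\alpha$. This is a belief on $Y$. Until then, the set of actions ranked ahead of $a$ can only grow. So $a$ is already the reply to $\alpha$ in the given state.

(b): A closed set $X$ stays closed when a profile in $X$ is played. Let everybody reply to the last profile for $T$ periods. Then $W\subseteq X$, and from then on only actions of $X$ can be played. By recurrence, $Y\subseteq X$. □

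### A.2 Proof of Step 2

**Lemma A.3** *If $T>m_1$ and the window is a prep set in some state of $\mathcal C$, then $Y$ is a minimal prep set.*

**Proof.** In that state $W$ is closed, so $W=Y$. By Lemma A.2(a), all actions of $Y$ are available as long as $W=Y$. Hence any continuation in $Y$ that keeps all these actions in the window is feasible.

Let $X\subseteq Y$ be a minimal prep set. Player $i$ plays in blocks of $|Y_i|$ periods, each block a permutation of $Y_i$. In the first block he always plays his least recent action of $Y_i$, so nothing leaves the window. Each later block differs from its predecessor by at most one exchange of neighbors. Thus every action recurs within $|Y_i|+1\le T$ periods.

After finitely many exchanges he reaches a block that ends with the actions of $X_i$, and he repeats this block from then on. At a large common multiple of the block lengths, each $X_i$ is an initial segment of $i$'s ranking. So $X$ is closed, and $Y=X$. □

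Each of (a), (b) and (c) implies $T>m_1$. For (a), this follows from $\sum_{i\ge2}d_i>r$. So in these three cases only Step 3 remains.

### A.3 Proof of Step 3

Throughout this subsection suppose, for a contradiction, that the window is a prep set in no state of $\mathcal C$. Then an action outside the window is always available. Call a period ***fresh*** if such an action is played in it. Put
$$s=D+1-T.$$

**Lemma A.4** *We have $s\ge1$. Along every path, and for all $L\ge0$,*
$$\|R[t,t+L]\|\le L+s-1.\tag{2}$$
*After $T-1$ consecutive fresh periods, at most $s$ actions lie outside the window.*

**Proof.** If $L\ge T$, then (2) holds because $D=T+s-1$. If $L<T$, continue from period $t+L$ with $T-L$ fresh periods. Each adds an action not played since period $t$, so $\|R[t,t+L]\|+T-L\le D$. This is (2), and $L=0$ gives $s\ge1$. In the same way, $T-1$ fresh periods give $\|W\|\ge T-1=D-s$. □

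We now construct a path, called an ***epoch***, of any length $\ell$ with $0\le\ell\le T-s-1$. It starts after period $0$, where the last $T-1$ periods have been fresh. Write $R_t=R[0,t]$, so that $R_t\subseteq W_t$. Period $t+1$ is of one of two kinds.

- *Double step.* At least two players have available actions outside $R_t$. One of them plays outside $W_t$, and another plays outside $R_t$.
- *Single step of player $i$.* Only $i$ has an available action outside $R_t$. He plays the most recent action of an $R_t$-cell that is disjoint from $W_t$.

In both cases, each remaining player plays the most recent action of one of his $R_t$-cells.

The cell required in a single step exists. Otherwise, by Lemma A.1(a), each belief of $i$ on $R_t$ has a best reply in $W_t$, and so his reply lies in $W_t$. Let $X$ be obtained from $R_t$ by replacing its $i$-th component with that of $W_t$. The other players' replies to beliefs on $X$ are available, and hence lie in $R_t$. So $X$ is closed, and $Y\subseteq X\subseteq W_t\subseteq Y$. Then $W_t=X$ is a prep set, a contradiction.

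Every period of an epoch is fresh. Hence at most $s$ actions are outside the window at any time during it. Let $e_i\le d_i$ be the number of single steps of player $i$, and let $c_i$ be his number of $R_\ell$-cells. Let $i^*$ maximize $c_i$.

**Lemma A.5** *In an epoch of length $\ell$,*
$$\sum_i(d_i-e_i)\le D-\ell+s-1,\qquad e_i\le s\,c_i\ \text{ for all } i,\qquad\sum_{i\ne i^*}(c_i-1)\le s-1.$$

**Proof.** A single step raises $\|R_t\|$ by one and a double step raises it by at least two. By (2), there are at most $s-1$ double steps. This gives the first inequality.

Consider the cells used in the single steps of $i$. Each has at most $s$ elements, since it was disjoint from the window. By Lemma A.1(b), the maximal ones among them are pairwise disjoint, and each contains an $R_\ell$-cell. So there are at most $c_i$ maximal ones. They contain the $e_i$ distinct actions played in these steps, which gives the second inequality.

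Let $p=\min\{c_{i^*},s+1\}$. Since $\ell+p\le T$, beliefs on $R_\ell$ can be used in each of the next $p$ periods. In these periods, let each player $i$ play from $\min\{c_i,p\}$ different $R_\ell$-cells. By (2) with $L=p-1$,
$$\sum_i(\min\{c_i,p\}-1)\le p+s-2.$$
Player $i^*$ contributes $p-1$, so the others contribute at most $s-1$. In particular $\min\{c_i,p\}\le s$ for $i\ne i^*$, and by the choice of $p$ this minimum equals $c_i$. □

**The contradiction under (a).** Here $1\le s\le r$, so $\sum_{i\ge2}(d_i-s)^+\ge s(s+2)$. In particular $D\ge2s$. Take an epoch of length $\ell=T-s-1=D-2s$. As $e_i\le sc_i$, we have $(d_i-s)^+\le(d_i-e_i)+s(c_i-1)$. Since $d_1$ is the largest $d_i$, Lemma A.5 gives
$$\sum_{i\ge2}(d_i-s)^+\le\sum_{i\ne i^*}(d_i-s)^+\le(3s-1)+s(s-1)<s(s+2).\qquad\square$$

**The contradiction under (b).** Here $s=1$ and $T=D$. By (2) with $L=1$, in every state at most one player has an available action other than his last one.

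Let everybody reply to the last profile forever. Somebody changes his action in every period, since otherwise the last profile is closed and equals $Y$ and $W$. So exactly one player moves in each period. Nobody moves twice in a row, because the others have not changed in between.

Suppose $i$ moves to $a$ in period $t$, and next moves to $a'$ in period $t'<t+T$. Another player moves in period $t'+1$, so $a'$ is then the only available action of $i$. It is therefore a best reply to every belief on $W_{t'}$. These beliefs include the others' profile of period $t$, which is also their profile of period $t-1$. Since $a$ was the reply to that profile, $a'$ was ranked behind $a$ after period $t-1$. Playing $a$ does not change the position of $a'$.

Thus, along moves of $i$ that are less than $T$ periods apart, the position in the ranking of the chosen action strictly increases. These positions lie in $\{2,\dots,m_i\}$. So among any $d_i$ successive gaps between his moves, one is at least $T$, and the others are at least 2. His long-run frequency of moves is therefore at most $d_i/(D+2(d_i-1))$. Because $d_1\ge2$, these bounds sum to less than one, although somebody moves in every period. □

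**The contradiction under (c).** Put $d=m-1$, so that $1\le s\le2d-2$ and $T\le nd$. Run two consecutive epochs of length $\ell=T-2d$. The first starts after period $0$, and the second after period $\ell$, with $R[\ell,t]$ in the role of $R_t$.

Call a player ***regular*** in an epoch if $c_i=1$ and $e_i=d$. By Lemma A.5, at most $s$ players have $c_i>1$, and at most $2d+2s-2$ have $e_i<d$. Together these are fewer than $8d$. So at least $n-16d$ players are regular in both epochs.

Take such a player. Let $b_0$ be his action in period $0$, and let his single steps in the first epoch play $b_1,\dots,b_d$ in periods $t_1<\dots<t_d$. These are all his actions, so he adds nothing to $R_t$ in other periods. By Lemma A.1(b), he has exactly one $R_t$-cell for each $t$, and these cells decrease with $t$. This has three consequences.

1. For $1\le k<d$, the action $b_{k+1}$ belongs to the cell from which $b_k$ was chosen as the most recent. So his ranking at the start of the epoch is $b_0,b_1,\dots,b_d$.
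2. The cell used in period $t_k$ contains none of $b_0,\dots,b_{k-1}$. So he repeats his last action except in his single steps, and his final ranking is $b_d,\dots,b_0$.
3. In his single steps the others add nothing to $R_t$. His cell is then unchanged and meets the window. So $t_{k+1}\ge t_k+2$.

The same holds in the second epoch. His single steps there, in periods $t'_1<\dots<t'_d$, therefore play $b_{d-1},\dots,b_0$.

For $k=1,\dots,d$, the action $b_{d-k}$ is played in period $t_{d-k+1}-1$ and next in period $t'_k$. It lies outside $W_t$ whenever
$$t_{d-k+1}+T-1\le t\le t'_k-1 .$$
For $k=1$ there is at least one such date, because a single step plays an action outside the window. By the third consequence, there are at least $1+4(k-1)$ such dates for general $k$. Summing over $k$, his actions are absent from the window at least $d(2d-1)$ times in total.

All these dates lie between $T$ and $2\ell-1$, so there are at most $T\le nd$ of them. At each, at most $2d-2$ actions are absent. Hence
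$$(n-16d)\,d(2d-1)\le nd(2d-2).$$
This gives $n\le16d(2d-1)<32d^2$, a contradiction. □

### A.4 Proof of Step 4

Assume $T\ge3Q$. Call a belief of player $j\ge2$ ***short*** if it uses at most $m_j$ actions of player 1. Every belief of $j$ on a product set $X$ can be replaced by a short belief on $X$ with the same best replies. To see this, fix the strategies of the players other than 1. The payoff differences of $j$ then form a convex combination of vectors in $\mathbb R^{m_j-1}$, one for each action in $X_1$, and Carathéodory's theorem applies.

**Lemma A.6** *$Y$ is a prep set, and in some state of $\mathcal C$ all actions of $Y_{-1}$ have been played in the last $Q$ periods.*

**Proof.** Start after period $0$. At a later date $t$, let $R=R[0,t]$, let $V$ be the set of replies of player 1 to beliefs on $R$, and put $X=(R_1\cup V)\times R_{-1}$. As long as $t<T$, the actions of $V$ are available, so $X\subseteq Y$.

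If $X$ is not closed, some $j\ge2$ has a short belief on $X$ with no best reply in $R_j$. Let player 1 play those of his actions in this belief that lie outside $R_1$, the most recent first. Each is still available when its turn comes, because the set of actions ranked ahead of it has not changed. Then let $j$ reply to the belief. All other choices are arbitrary.

This stage takes at most $m_j+1$ periods and enlarges $R_j$. All stages together therefore take at most $\sum_{j\ge2}(m_j-1)(m_j+1)<Q$ periods, during which nothing played since period $0$ leaves the window. At the end $X$ is closed, so $X=Y$. □

Divide time into ***rounds*** of $Q$ periods, round 0 being the $Q$ periods of Lemma A.6. Whatever is played in one round stays in the window for all choices of the next two rounds. To play a set in a round means to play all its elements and nothing else.

For a product set $X$, choose for every $j\ge2$ and every $X$-cell of $j$ a short belief on $X$ with that cell as its best-reply set. Let $M(X)\subseteq X_1$ collect the actions of player 1 that these beliefs use. Then $1\le|M(X)|\le Q$.

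Each $Y$-cell contains exactly one action of $Y$. It contains at least one because $Y$ is a prep set, and at most one by Lemma A.2(a). We use two facts:

- if $Y_{-1}$ is in the window, all of $Y_1$ is available, by Lemma A.2(a);
- if $M(Y)$ is in the window as well, each $j\ge2$ can play the action of $Y$ in any of his $Y$-cells.

Let player 1 play $M(Y)$ in rounds 1 and 2. In round 2, let each $j\ge2$ play the set of those actions of $Y_j$ that lie in $Y$-cells. This set then heads his ranking and contains a best reply to every belief on $Y$. By Lemma A.2(a), it is all of $Y_j$.

Let $X\subseteq Y$ be a minimal prep set. We continue in three phases.

*Phase 1.* In every round, each $j\ge2$ plays $Y_j$. Player 1 plays one action of $X_1$ in odd rounds and $M(Y)$ in even rounds. The phase ends with an even round, once he has gone through all of $X_1$.

*Phase 2.* For two rounds, each $j\ge2$ plays $X_j$. In the first, player 1 plays the actions of $X_1$ whose $X$-cell meets $M(Y)$, or any action of $X_1$ if there are none. By Lemma A.1(c), there are at most $Q$ of them. In the second, he plays $M(X)$. Both rounds are feasible, as $M(Y)$ and $Y_{-1}$ are still in the window.

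Now every action of $X$ is the most recent one in its $X$-cell. For $j\ge2$ this holds because $X_j$ heads the ranking. For $a\in X_1$, the other members of its cell lie outside $X_1$. Those outside $M(Y)$ have not been played since round 0. If the cell meets $M(Y)$, then $a$ was played in Phase 2, after all its other members. The property persists while only actions of $X$ are played.

*Phase 3.* In every round, each $j\ge2$ plays $X_j$. Player 1 plays one action of $X_1$ in odd rounds and $M(X)$ in even rounds, until he has gone through all of $X_1$. This is feasible because $M(X)$ and $X_{-1}$ stay in the window.

At the end, each $X_i$ is an initial segment of $i$'s ranking. So $X$ is closed, and $Y=X$. This completes the proof of Theorem 4.1. □

## Appendix B. Proof of Theorem 5.1

Adding strictly dominated actions to a game does not change its minimal prep sets. Nor does it change which play is possible from a history whose window contains only old actions. So it suffices to construct counterexamples with *at most* $m_i$ actions for each player $i$.

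### B.1 Proof of (a)

*The game.* Let $A_i=\{0,\dots,d_i\}$. Assign the numbers $x=0,\dots,D-1$ to the players in consecutive blocks of lengths $d_1,\dots,d_n$. Map $x$ to $2x$, or to $2x+1$ if $D$ is even and $x\ge D/2$. The images are distinct modulo $D$.

Let $I_i$ be the image of $i$'s block. Call the sets $I_i+kD$, $k\in\mathbb Z$, his ***passes***, and their elements his ***ticks***. Each integer is a tick of exactly one player. Ticks in the same pass are at least 2 apart. Ticks in different passes of one player are at least $D-2d_1+1$ apart.

Let each player go up from $0$ to $d_i$ in his even passes and back down in his odd passes, one unit per tick. Let $z^\sigma$ be the profile after tick $\sigma$; this sequence has period $2D$. For a tick $\sigma$ of $i$, let $B_\sigma$ be the set of actions he takes at $\sigma$ and at the later ticks of the same pass.

Put $u_i(a_i,a_{-i})=-1$ if $i$ has a tick $\sigma$ with $a_{-i}=z^\sigma_{-i}$ and $a_i\notin B_\sigma$. All other payoffs are $0$.

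At most $2Dd_1$ profiles have the form $(a_i,z^\sigma_{-i})$ with $\sigma$ a tick of $i$, since each tick contributes at most $d_1$ besides $z^{\sigma-1}$. Every other profile is a Nash equilibrium. There is one if $D\ge6d_1$, because
$$|A|>\sum_{i<j}d_id_j\ge D(D-d_1)/2>2Dd_1 .$$
There is also one if all $m_i=2$ and $n\ge3$, because $2^n>2n$. In both cases $A$ is not a minimal prep set. So it suffices to show that all actions are played infinitely often.

*The case $D\ge6d_1$.* Let $T=D-2d_1$, so that ticks in different passes of a player are at least $T+1$ apart. Consider a history obtained from $z^0,\dots,z^\tau$, with $\tau\ge2D$, by repeating some profiles. Its window lies in the product set $Z$ spanned by $z^{\tau-T+1},\dots,z^\tau$. Call a tick $\sigma$ of $i$ ***visible*** if $z^\sigma_{-i}\in Z_{-i}$. We claim that, modulo $2D$, only $\tau-T+1,\dots,\tau+1$ can be visible.

The owner of a tick $\theta$ is outside $B_\theta$ in $z^{\theta-T-1},\dots,z^{\theta-1}$, and inside it in $z^\theta,\dots,z^{\theta+T}$. Consecutive ticks have different owners. Hence:

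- Taking $\theta=\tau+1$ and $\theta=\tau+2$, two coordinates of $z^\sigma$ lie outside $Z$ for $\tau+2\le\sigma\le\tau+T+1$.
- Taking $\theta=\tau-T$ and $\theta=\tau-T+1$, the same holds for $\tau-2T\le\sigma\le\tau-T-1$.
- For $\sigma=\tau-T$, the coordinate of the owner of $\sigma+1$ lies outside $Z$.

The range from $\tau-2T$ to $\tau+T+1$ contains $3T+2\ge2D$ integers, so the claim follows.

For each $\sigma$ with $\tau-T+1\le\sigma\le\tau$, the owner's last action lies in $B_\sigma$. So every player repeats his last action, with one possible exception: the owner $i$ of $\tau+1$, when his belief puts positive weight on $z^{\tau+1}_{-i}$.

All his ticks among $\tau-T+1,\dots,\tau+1$ lie in one pass. His best replies to such a belief are therefore exactly $B_{\tau+1}$. The most recent of these is $z_i^{\tau+1}$, since his previous pass visited them in the opposite order.

Thus the next profile is $z^\tau$ or $z^{\tau+1}$, and the latter has positive probability. Almost surely, play runs through the cycle forever. So $T^*>D-2d_1$.

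*The case of two actions each, $n\ge3$.* Let $T=n=D$, and consider the same histories. The owner of $\tau+1$ has only one action in $Z$. He takes the other one in $z^{\tau+2},\dots,z^{\tau+n}$, and none of these ticks is his. So again only $\tau-T+1,\dots,\tau+1$ can be visible modulo $2D$.

Each other player has just one tick in this range, and repeats his last action. The owner of $\tau+1$ repeats or switches, and he switches if he replies to the last profile. Again play runs through the cycle forever, so $T^*>n$. □

### B.2 Proof of (b)

By (a), $T^*\ge n-1$ for every size. Let $J=\{j\ge2:m_j\ge4\}$ and $Q'=\sum_{j\in J}m_j^2$. Then $Q\le Q'+9T^*$, which settles the case $J=\emptyset$. By (a), we may also assume $D<6d_1$.

Put $q_j=\lfloor m_j/2\rfloor\ge2$ for $j\in J$. Choose integers $0\le g_j\le\lceil m_j/2\rceil-1$, with $g_2\ge1$, that maximize $S=\sum_{j\in J}g_jq_j$ subject to $S\le m_1-1$. Either all $g_j$ are at their upper limits, or $S+q_j\ge m_1$ for some $j$. Hence $S\ge\min\{Q'/8,m_1/2\}$.

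We show that $T^*\ge S/2$. It follows that either $Q\le25T^*$ or $T^*\ge m_1/4>D/24$, as required.

*The game.* Player $j\in J$ has ***defaults*** $1,\dots,q_j$ and ***gates*** $1,\dots,g_j$. Player 1 has $S$ ***ordinary*** actions $(j,g,c)$, with $j\in J$, $1\le g\le g_j$ and $1\le c\le q_j$. Players 1 and 2 also have ***exits*** $\omega_1$ and $\omega_2$. Every other player has a single action.

The payoffs of $j\in J$ depend only on his own action and that of player 1. They are zero except as follows:

- default $c$ pays 1 against each $(j,g,c)$, and default 1 also pays 1 against each action not of the form $(j,\cdot,\cdot)$;
- gate $g$ pays $1/(q_j-\frac12)$ against each $(j,g,c)$;
- $\omega_2$ pays 2 against $\omega_1$.

Gate $g$ is the unique best reply to the uniform belief on the $q_j$ actions $(j,g,\cdot)$. It is not a best reply to a belief that omits one of them. Indeed, if the best default pays $\mu>0$, the gate then pays at most $\mu(q_j-1)/(q_j-\frac12)<\mu$.

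Give the ordinary actions distinct labels $x_a\in[0,1]$, with $x_{(2,1,1)}=0$ and $x_{(2,1,2)}=1$. The exit $\omega_1$ always pays 0. Against a profile $y$, the ordinary action $a=(j,g,c)$ pays
$$2-x_a^2+2x_a\mathbf 1[y_2\text{ is default }1]-4m_2\mathbf 1[y_j\text{ is gate }g\text{, or }y_2=\omega_2].$$
Suppose a belief uses no gates or exits, and gives probability $x$ to default 1 of player 2. Then $a$ pays $2+x^2-(x-x_a)^2$, so it is the unique best reply if $x=x_a$.

*Its minimal prep set.* Let $X$ be a prep set containing an ordinary action. The unique best reply of each $j\in J$ to that action is a default, which thus lies in $X$.

Taking $x=0$ and $x=1$, we see that any default of player 2 other than 1 forces $(2,1,1)$ into $X$, and hence default 1. Default 1 forces $(2,1,2)$, and hence default 2. So $X$ contains both these defaults, hence all ordinary actions, and hence all gates. Against uniform beliefs on the gates every ordinary action pays less than 0, so $X$ contains $\omega_1$.

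Thus every prep set contains $\omega_1$. Together with the unique best replies to it, which include $\omega_2$, it forms a strict Nash equilibrium. This is the only minimal prep set.

*Play.* Start with no gates or exits in the window, and suppose that $\omega_1$ is first played in period $t$. Until then, $\omega_2$ has never been a best reply. So every gate is in $W_{t-1}$, since otherwise some ordinary action has a positive payoff.

Each gate was played when all its $q_j$ ordinary actions were in the window. Hence player 1 played all $S$ ordinary actions in periods $t-2T,\dots,t-1$. If $T<S/2$ this is impossible, and $\omega_1$ is never played. □

### B.3 Proof of (c)

Let $k=\lfloor m^{1/3}\rfloor-5\ge6$, $T=n(k-2)k^2$ and $K=k^2+4k$. Then $T\ge2nK$ and $T\ge n(m^{1/3}-8)^3$. We construct a game in which memory $T$ fails. Players are indexed modulo $n$.

*Registers and schedule.* Each player has $K$ ***registers***, and each level of each register is one of his actions. They are of two types:

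- $k^2$ ***work registers*** with levels $0,\dots,k$, in $k$ groups of $k$, the groups being indexed modulo $k$;
- $4k$ ***control registers*** $C_\gamma$ with levels $0,\dots,k+1$, indexed modulo $4k$.

The schedule consists of ***sweeps*** $\beta\in\mathbb Z$. Sweep $\beta$ runs through $j=1,\dots,k$ and, for each $j$, through $i=1,\dots,n$, as follows.

1. If $j=1$, player $i-1$ raises $C_{\beta-1}$ from $k$ to $k+1$. He then lowers $C_{\beta-2k-1}$ from $k+1$ to $0$, one level at a time.
2. Player $i-1$ raises $C_\beta$ from $j-1$ to $j$.
3. Player $i$ moves each register of group $\beta$ by one level: up to $j$ if $\lfloor\beta/k\rfloor$ is even, and down to $k-j$ otherwise.

Each one-level move in items 1 and 2 is a ***control instruction***. The $k$ moves in item 3 form one ***work instruction***. The schedule repeats after $4k$ sweeps. Register $C_\gamma$ rises in sweeps $\gamma$ and $\gamma+1$, and falls in sweep $\gamma+2k+1$. Every control instruction directly follows an instruction of the same player.

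*Keys.* For each control instruction $\sigma$ of player $i-1$, taken modulo $4k$ sweeps, player $i$ has one further action, the ***gate*** $g_\sigma$. Each player then has $k^3+13k^2+16k\le(k+5)^3\le m$ actions.

Let $U_\sigma$ be the set of the $K$ scheduled levels of player $i-1$ just before $\sigma$. Different gates have different sets $U_\sigma$. Indeed, the controls at their top level form a cyclic interval, and this interval together with the one control that may be at an intermediate level determines $\sigma$.

The ***key*** of a control instruction is its gate. The key of the work instruction in item 3 is the level reached in item 2. In each register that its instruction moves, a key ***bans*** all levels strictly behind the target level, in the direction of the move.

*Payoffs.* Number each player's registers modulo $K$. The ***color*** of a level is the number of its register, and gates have color 0. Let $\varepsilon=1/(2K^2)$. Against a profile $y$, a level $a$ of color $c$ and a gate $g_\sigma$ pay player $i$, respectively,
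$$\mathbf 1\big[c\equiv\mathrm{color}(y_{i-1})+\mathbf 1[i=1]\big]-\varepsilon\,\mathbf 1[\text{some action in }y_{-i}\text{ bans }a]\qquad\text{and}\qquad\frac{\mathbf 1[y_{i-1}\in U_\sigma]}{K-\frac12}.$$

The gate $g_\sigma$ is the unique best reply if player $i-1$ mixes uniformly over $U_\sigma$. It is not a best reply to a belief that omits part of $U_\sigma$. For if $\mu\ge1/K$ is the largest probability of a color, the gate then pays at most $\mu-\mu/(2K-1)<\mu-\varepsilon$, while some level pays at least $\mu-\varepsilon$.

If a reply lies in a register that has levels not banned by any action used in the belief, it is the most recent of those levels.

*Play follows the schedule.* Call the most recently played level of a register its ***current*** level. Start from a history that ranks the levels of each register as if the schedule had been carried out up to the start of sweep 0. Let its last $T$ periods contain only current levels, and count them as part of sweep 0.

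Let $\tau$ denote the first instruction not yet completed. We claim that in each period, each player plays a gate or a current level, or makes an outstanding move of $\tau$. Suppose this has held so far, and let $\tau$ lie in sweep $\beta$. A sweep takes at least $nk^2$ periods. Hence
$$\text{every level in }W\text{ was current at some time in sweeps }\beta-k+2,\dots,\beta.\tag{3}$$

We first determine the available gates. Represent a gate by its instruction $\sigma$ in a sweep $\beta'$ with $\beta-k+1\le\beta'\le\beta+3k$. If $\sigma$ comes after $\tau$, then $U_\sigma$ is not contained in $W$, by (3) and the following two cases.

- If $\beta'\le\beta+1$, then $U_\sigma$ contains the target of an outstanding move of the instruction preceding $\sigma$. That level was last current in sweep $\beta+1-k$ or earlier.
- If $\beta'\ge\beta+2$, choose $\gamma\in\{\beta,\beta+k\}$ with $\gamma+2\le\beta'\le\gamma+2k$. Then $U_\sigma$ contains the top level of $C_\gamma$. That level was last current in sweep $\gamma-2k+1\le\beta-k+1$.

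So an available gate belongs to an instruction that is no later than $\tau$ and lies in sweep $\beta-k+1$ or later. The same argument applied in the earlier periods of the window. Hence every gate in $W$ belongs to an instruction no later than $\tau$, in sweep $\beta-2k+3$ or later. Opposite moves of a control register are at least $2k-1$ sweeps apart, so the register concerned has no opposite move from that instruction up to and including $\tau$.

Next, a level $j\in\{1,\dots,k\}$ of $C_\gamma$ is current only in sweeps $\gamma$, $\gamma+1$ and $\gamma+2k+1$, modulo $4k$. The work moves of sweeps $\gamma$ and $\gamma+2k$ coincide. By (3), if this level is in $W$, its bans are those of a work instruction no later than $\tau$, in sweep $\beta-k+1$ or later. Opposite moves of a work register are at least $k$ sweeps apart, so again there is no opposite move from that instruction up to and including $\tau$.

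It follows that the current level of a register is unbanned, unless the register has an outstanding move in $\tau$ and the belief uses the key of $\tau$. In that case, the unbanned levels are the target and those beyond it. The target is the most recent of them, because the register last visited them in the opposite order. This proves the claim.

*The schedule advances.* Let everybody reply to the last profile for $nK$ periods. By the color rule, each player then plays from each of his registers. Suppose $\tau$ is still incomplete. If it is a work instruction, its key is a current level and has been played in these periods. If it is a control instruction, then $U_\tau$ is in the window, and its key can be played next.

Since $T\ge2nK$, the key stays in the window for another $nK$ periods. In these, let everybody again reply to the last profile, except that the owner of $\tau$ puts a small weight on the key. He visits all his registers and completes $\tau$.

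As the chain is finite, almost surely every level of every register is played infinitely often. But the levels 0 alone form a prep set: they include no key, and they contain no $U_\sigma$, since every $U_\sigma$ includes a top level. Hence no minimal prep set contains eventual play, and $T^*>T$. □
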